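# PEEL: Competing with the Best Embedding Nudge from Almost Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval system over $n$ records can be adapted to a workload by moving each record's embedding a bounded distance, as NUDGE does. NUDGE optimizes a similarity surrogate, which leaves open whether any efficient method can approach the test recall of the *best* such change. We answer this question for arbitrary workloads and arbitrary label noise, when the best change is scored with a margin proportional to the permitted distance. We present PEEL, a polynomial-time learner with the following guarantee. *For all $\varepsilon,\theta>0$ there is a constant $K$, independent of $n$ and of the embedding dimension, such that from $O(n^{1+\theta})$ training queries PEEL's Recall@$Kk$ is at least the best Recall@$k$ minus $\varepsilon$, for every $k$ simultaneously.* The longer list is necessary. If noisy sparse XOR is hard, then for $K=1$ no fixed power of $n$ suffices, and in general $K$ must grow as $\varepsilon$, $\theta$ and the margin shrink. The algorithm rests on a constant-depth decomposition of the query–record graph, after which high-degree tests on the records can be expressed through a few random-walk features.

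## 1 Introduction

Dense retrieval answers a query with the records whose embeddings have the largest inner product with the query's embedding. Zeighami, Wellmer and Parameswaran (2024) showed that its accuracy improves substantially if the record embeddings are treated as free parameters and each is moved by at most $\gamma$. We call such a change a *nudge*. They prove that unconstrained accuracy maximization is NP-hard. Their method, NUDGE, therefore fixes the direction of each move using a linear surrogate and tunes only the radius.

The goal behind this approach is to retrieve as well as the best nudge on future queries. Two features of retrieval make that difficult. First, there are many records and few training queries per record, so a sample bound such as $n^2$ is of little use. Second, even a good nudge often fails: the average Recall@1 reported for NUDGE ranges from about 29% to 55%. The usual guarantee for a convex surrogate multiplies the optimal miss rate by the ratio $B$ of radius to margin, and is vacuous at such rates. Kernel methods avoid this loss for two records, but their direct extension to $n$ records costs a large power of $n$. *Can an efficient learner compete with the best nudge from roughly as many queries as there are records?*

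We show that it can, provided it may return a list that is longer by a constant factor. We call this factor the *stretch*. Retrieval pipelines already spend this resource when they pass extra candidates to a reranker. Under a standard hardness assumption, it changes the exponent of the number of queries needed by efficient learners from unbounded to arbitrarily close to one (Table 1).

| Polynomial-time learner | Training queries | Guarantee |
|---|---|---|
| Hinge-loss minimization | $O(n)$ | $1-\mathrm{Rec}_1\le O(B)(1-\mathrm{OPT}_1)+\varepsilon$ |
| Any, if it outputs a nudge | any polynomial | $\mathrm{Rec}_K\ge \mathrm{OPT}_1-\frac18$ is NP-hard (Theorem 1) |
| Any, without stretch | $O(n^c)$, any fixed $c$ | $\mathrm{Rec}_1\ge \mathrm{OPT}_1-\varepsilon$ is XOR-hard for some $\varepsilon,B$ (Theorem 2) |
| **PEEL** | $O(n^{1+\theta})$ | $\mathrm{Rec}_{Kk}\ge \mathrm{OPT}_k-\varepsilon$ for all $k$ (Theorem 3) |

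*Table 1: Guarantees on arbitrary workloads. $\mathrm{OPT}_k$ is the Recall@$k$ of the best nudge, scored with a margin.*

The result is about what is possible in polynomial time. Its constants are far too large for practical use, and PEEL outputs a ranking procedure rather than an embedding matrix.

**Contributions and Overview.**

- We formalize the problem of competing with the best nudge. We show that an efficient solution needs both a more general output and a longer list (Sec. 3.1).
- We present PEEL, which solves the problem with constant stretch from $O(n^{1+\theta})$ queries. This is the main result, and it is unconditional (Sec. 3.2).
- We deduce a dichotomy for learning from $n^{1+o(1)}$ queries, and a sample bound that depends only on the number of frequently requested records (Sec. 4).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I[\cdot]$ for an indicator and $e_j$ for a standard basis vector. For a probability vector $a$, we write $a(S)$ for the mass of a set $S$ and $a(F)$ for the mean of a function $F$.

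**Retrieval.** The pre-trained record embeddings are $D_1,\dots,D_n\in\mathbb R^d$, with $n\ge2$. A *workload* is any distribution over pairs $(q,y)$, where $q\in\mathbb R^d$ is a unit vector and $y\in[n]$ is its answer. The answer need not be a function of $q$. In particular, several relevant records are modeled by drawing $y$ uniformly among them. A *retriever* maps each query to an ordering of $[n]$. Its recall $\mathrm{Rec}_k$ is the probability that $y$ is among the first $k$ records.

**The Best Nudge.** Fix a radius $\gamma$ and a margin $0<\rho\le\gamma$, and let $B=\gamma/\rho$. A *nudge* is a matrix $\Delta$ with $\|\Delta_j\|\le\gamma$ for all $j$. It gives scores $s_j(q)=q\cdot(D_j+\Delta_j)$. Define

$$
\mathrm{rank}_\Delta(q,y)=\big|\{j: s_j(q)>s_y(q)-\rho\}\big|,\qquad 
\mathrm{OPT}_k=\sup_\Delta\ \Pr[\mathrm{rank}_\Delta(q,y)\le k].
$$

The count includes $y$, so rank one means that $y$ wins by at least $\rho$. The supremum covers both normalized and unnormalized changes of radius $\gamma$. For $D=0$ it ranges over all $n$-class linear classifiers with weight vectors of norm at most $\gamma$.

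## 3 Competing with the Best Nudge

### 3.1 The Problem and Its Barriers

**Problem 1 (Rec-EFT with stretch $K$).** *Given $D,\gamma,\rho,\varepsilon$ and independent samples from an unknown workload, output a retriever that, with probability at least $1-\varepsilon$, satisfies*

$$
\mathrm{Rec}_{Kk}\ \ge\ \mathrm{OPT}_k-\varepsilon\qquad\text{for all integers }k\ge1 .
$$

A learner is *efficient* if training and answering a query both take polynomial time for fixed $\varepsilon$ and $B$. A simple reduction shows that the output cannot be required to be a nudge.

**Theorem 1.** *Let $B=3$ and fix any $K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner outputs, with probability $2/3$ on every workload, a nudge whose scores achieve $\mathrm{Rec}_K\ge\mathrm{OPT}_1-1/8$.*

For general retrievers the barrier is the number of training queries. A *planted $x$-XOR sample* for a secret $z\in\{0,1\}^M$ consists of $x$ distinct uniform indices and the XOR of the corresponding bits of $z$, flipped with probability $1/4$. In a *null sample* the final bit is uniform instead. We use the standard sparse noisy parity assumption (see Feige, 2002; Alekhnovich, 2003; Feldman et al., 2018).

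**Assumption 1.** *For all fixed $x\ge3$ and $\delta>0$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $M^{x/2-\delta}$ planted samples, with a uniform secret, from equally many null samples.*

**Theorem 2.** *Under Assumption 1 the following hold, even if only the cutoff $k=1$ is required.*

*(a) For every $c>0$ there are $\varepsilon,B$ such that no efficient learner solves Rec-EFT with stretch $1$ from $O(n^c)$ queries.*

*(b) For every $K\ge1$ there are $\varepsilon,\theta\ge(2K)^{-O(1)}$ and $B\le(2K)^{O(1)}$ such that no efficient learner solves Rec-EFT with stretch $K$ from $O(n^{1+\theta})$ queries.*

### 3.2 The PEEL Approach

These barriers leave room for a general retriever whose stretch depends on $\varepsilon$, $\theta$ and $B$. PEEL provides one.

**Theorem 3.** *For all $\varepsilon,\theta\in(0,\frac12]$ and $B\ge1$ there are constants $K,C,C'$ such that PEEL solves Rec-EFT with stretch $K$ from $N=\lceil Cn^{1+\theta}\rceil$ queries. Training and answering a query take time at most $C'(nd)^{c_0}$, where $c_0$ is an absolute constant. Moreover,*

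$$
\log K\le (1/(\varepsilon\theta))^{O(1/\varepsilon)}\log(2B).
$$

We outline the method here. Appx. B.3 gives the algorithm and the proof.

**Testing a Predictor.** PEEL maintains a distribution $p(\cdot\mid q)$ over records and ranks by it. Suppose some nudge ranks $y$ first on many training pairs for which $p(y\mid q)$ is tiny. On these pairs $y$ almost always outscores $r$ independent draws from $p(\cdot\mid q)$. A record drawn from $p(\cdot\mid q)$ does so with probability at most $1/(r+1)$. The nudge therefore supplies a test that $p$ fails, and a failed test can be used to raise the likelihood of the training answers.

After a constant-size sketch of the query, the test is a polynomial of degree $r+1$ in $O(n)$ unknowns. Using all its monomials as features would cost $n^{\Omega(r)}$ queries.

**Peeling.** It suffices to run the test inside a *block* of records that contains $y$ and has mass bounded below by a constant. This weakening is what the stretch pays for.

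To choose the blocks, consider the walk that moves from a record to a training query that gives it weight, and then to a record drawn from that query's distribution. If the walk fails to spread in constantly many steps, one of its level sets contains a small, poorly expanding set of records. We peel that set off and recurse on it. The recursion has constant depth, and each record is used only $N^{O(\theta)}$ times.

When nothing more can be peeled, the walk does spread. A spectral argument then approximates the test, for every nudge, by an average of products of $r$ walk densities, each at most $N^{O(\theta/r)}$.

**Updating.** PEEL samples one such product $\varphi$ at each node $v$ of the recursion. For each record there, tagged with the sketch and denoted $u$, it computes

$$
G_{v,u}=\frac1N\sum_{i\in X_v}\varphi_i\,\big(\mathbb I[u=u_i]-a_i(u)\big). \tag{1}
$$

Here $X_v$ indexes the training queries whose tagged answer $u_i$ lies in a block at $v$, and $a_i$ is the current prediction conditioned on that block. The record's weight is then moved according to the sign of $G_{v,u}$. As in NUDGE, this is a closed-form update for each record, although it is applied to residuals and to features computed from the walk. The whole sequence of updates can be written in $nN^{O(\theta)}$ bits, which gives generalization.

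## 4 Consequences

**A Dichotomy.** Any growth in the stretch, however slow, permits an almost linear number of queries.

**Corollary 1.** *Let $K(n)$ be nondecreasing and efficiently computable. If it is unbounded, then for all fixed $\varepsilon,B$, Rec-EFT with stretch $K(n)$ is efficiently solvable from $n^{1+o(1)}$ queries. Under Assumption 1 the converse holds.*

*Proof.* Apply Theorem 3 with $\theta$ tending to zero so slowly that $K\le K(n)$ and $C,C'\le\log n$ for large $n$. The converse is Theorem 2(b). ∎

**Most Cutoffs Need No Stretch.** The number of exceptional scales does not grow with $n$.

**Corollary 2.** *When PEEL succeeds, $\mathrm{Rec}_k\ge\mathrm{OPT}_k-2\varepsilon$ for all but at most $\lceil\log_2K\rceil/\varepsilon$ powers of two $k$.*

*Proof.* Let $a=\lceil\log_2K\rceil$ and set $\mathrm{OPT}_x=0$ for $x<1$. For each power of two $k$ we have $\mathrm{Rec}_k\ge\mathrm{OPT}_{k/2^a}-\varepsilon$. The nonnegative differences $\mathrm{OPT}_k-\mathrm{OPT}_{k/2^a}$ sum to at most $a$. ∎

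**Large Corpora.** Records that are rarely requested do not count toward the sample size.

**Corollary 3.** *Suppose $n_0$ is known and some unknown set of $n_0$ records contains the answer with probability at least $1-\varepsilon$. Then $O(n_0^{1+\theta})$ queries suffice to solve Rec-EFT efficiently, with the same stretch and with $5\varepsilon$ in place of $\varepsilon$.*

*Proof.* Let $Z$ be the set of answers to $\lceil n_0/\varepsilon^2\rceil$ initial queries. The members of the unknown set outside $Z$ have expected total mass at most $\varepsilon^2$. So, with probability at least $1-\varepsilon$, we have $\Pr[y\notin Z]\le2\varepsilon$.

Run PEEL on the records in $Z$ with fresh queries, replacing any other answer by a fixed member of $Z$. Deleting records cannot increase a rank. The replacement changes each of the benchmark and the recall by at most $2\varepsilon$. ∎

## 5 Related Work

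The bounded-change model and the question come from Zeighami et al. (2024). Recent theory for dense retrieval studies the dimension needed to represent relevance (Bangachev et al., 2026) and the hardness of learning a query encoder for a frozen index (Wikum et al., 2026).

Two-class margin classifiers can be learned agnostically in polynomial time at constant margin (Shalev-Shwartz et al., 2011). For many classes, the hinge loss (Crammer and Singer, 2001) gives the first row of Table 1 by the usual surrogate argument. Chandrasekaran et al. (2024) agnostically learn intersections of $n$ margin halfspaces with time and samples quasi-polynomial in $n$. Recent agnostic multiclass algorithms assume Gaussian or log-concave inputs and lose factors polynomial in $n$ in the error (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). The statistical theory of list learning (Charikar and Pabbaraju, 2023; Pabbaraju, 2026) does not supply efficient algorithms. We know of no earlier efficient, distribution-free learner with additive loss, constant stretch and almost linear sample size.

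The closest technique is that of Gopalan, Hu and Rothblum (2024). They audit multiclass predictors against Lipschitz functions of linear statistics of $p$ using $n^{O(1/\varepsilon)}$ samples, and derive hardness from random XOR. Our tests have a similar form, and restricting them to blocks is what removes the growing exponent. Sample lower bounds from random constraint satisfaction go back to Daniely, Linial and Shalev-Shwartz (2013).

The decomposition is inspired by Arora, Barak and Steurer (2015), who remove small non-expanding sets to obtain low threshold rank and then enumerate in subexponential time. We peel overlapping sets under a different condition. It makes walks of constant length spread, and lets us replace enumeration by sampling.

Several other ingredients are borrowed:

- improving a predictor by failed tests (Trevisan et al., 2009; Hébert-Johnson et al., 2018);
- Gaussian sign sketches (Charikar, 2002; Plan and Vershynin, 2013);
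- the $1/(r+1)$ symmetry bound, familiar from stable lotteries (Cheng et al., 2020);
- Occam's razor (Blumer et al., 1987).

## 6 Conclusion

The recall of the best bounded nudge can be matched on every workload, in polynomial time and from $O(n^{1+\theta})$ queries, with lists that are longer by a constant factor. Under standard assumptions, both the longer list and the more general output are necessary.

The quantitative picture is far from complete. Our bound on $K$ is much larger than the lower bound, and our $C$ is at least exponential in $K$. It also remains open whether, for fixed $\varepsilon$ and $B$, a constant stretch is possible from $n\,\mathrm{polylog}\,n$ queries.

## A Appendix Overview

Appx. B.1–B.3 prove Theorems 1–3. They can be read independently, and each has its own auxiliary notation. Appx. B.4 proves the lemmas stated in Appx. B.3.

## B Proofs

### B.1 Proof of Theorem 1

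We use a consequence of the 2-to-2 Games Theorem (Khot et al., 2017, 2018; Dinur et al., 2018). For every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n/4$ from those with none larger than $\delta n$. Take $\delta=1/(20K)$ and $n$ large.

**Construction.** Let $\tau=n^{-4}$, $\gamma=\tau/10$, $\rho=\gamma/3$ and $D_j=e_j$, in a space with one extra coordinate $e_0$. Draw a uniform vertex $y$ and a uniform $\xi\in[0,1]^n$. With $\mathcal N[y]$ the closed neighborhood of $y$, set

$$
x=e_0+\tau\big(1_{\mathcal N[y]}+\xi/20\big),\qquad q=x/\|x\|.
$$

**Large Independent Set.** Given an independent set $I$, put $\Delta_j=\gamma e_0$ on $I$ and zero elsewhere. If $y\in I$, its score against $x$ exceeds every other by at least $\gamma/2$. Since $\|x\|\le3/2$, we get $\mathrm{OPT}_1\ge1/4$.

**No Large Independent Set.** Fix any nudge and let $\zeta_j=\Delta_j\cdot e_0+\tau\xi_j/20$. The score of $j\in\mathcal N[y]$ against $x$ is $\tau+\zeta_j$, up to an error of $2\tau\gamma\sqrt n$. Except with probability $O(n^{5/2}\tau)=o(1)$ over $\xi$, all the $\zeta_j$ differ by more than twice this error.

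In that case, a vertex that is in the top $K$ for its own query has fewer than $K$ neighbors with larger $\zeta$. These vertices can be greedily colored with $K$ colors. Thus $\mathrm{Rec}_K\le K\delta+o(1)\le1/16$.

Estimating the recall of the learner's output by sampling distinguishes the two cases. ∎

### B.2 Proof of Theorem 2

**Construction.** Fix an arity $x\ge3$, a depth $h$ and sizes $M_1,\dots,M_h$, and let $b=x+1$. A *step* at level $l$ is a triple in $[b]\times[M_l]\times\{0,1\}$. Records are sequences of one step from each level, so $n=(2b)^h\prod_lM_l$. Each prefix of length $l-1<h$ has its own uniform secret $z\in\{0,1\}^{M_l}$ and its own stream of planted samples.

To *expand* a prefix, take the next sample $(\iota_1,\dots,\iota_x,\chi)$ from its stream, a uniform index $\iota_b$ and uniform bits $c_1,\dots,c_b$. The children of the prefix append the steps $(a,\iota_a,c_a)$ for $a\in[b]$. One child is *marked*, as follows. Draw $a\in[b]$ uniformly. If $a<x$, mark child $a$. Otherwise mark child $x$ if $\chi\oplus c_1\oplus\dots\oplus c_x=1$, and child $b$ if not.

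To generate a pair $(q,y)$, expand recursively from the empty prefix. This gives a tree whose leaves form a set $Z$ of $b^h$ records. The answer $y$ is reached by following the marks. Set

$$
D_j=e_j,\qquad q=\tfrac1{\sqrt2}\Big(e_0+b^{-h/2}\sum_{j\in Z}e_j\Big),\qquad \gamma=\tfrac12b^{-h/2},\qquad B=2(b+1)^h .
$$

**The Benchmark.** Call a step $(a,\iota,c)$ with $a\le x$ *true* if $z_\iota\oplus c=1$, where $z$ is the secret of the preceding prefix. Give it the digit $b+1-a$ if it is true and $0$ otherwise. Give a step with $a=b$ the digit $1$. Read the digits of record $j$, most significant first, as an integer $\pi_j$ in base $b+1$. Let $\Delta_j=\gamma(b+1)^{-h}\pi_je_0$.

The top-scoring record lies in $Z$ and wins by at least $\rho=\gamma/B$. It is reached by always taking the first true child, or child $b$ if there is none.

At each expansion the $x$ truth values are independent and uniform. If one of the first $x-1$ is true, the winning child is marked with probability $1/b$. Otherwise their parity determines whether child $x$ or child $b$ wins, and the winner is marked with probability $\frac2b\cdot\frac34$. Hence, for all secrets,

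$$
\mathrm{OPT}_1\ge (1+2^{-x})^h/b^h .
$$

Suppose $\varepsilon:=((1+2^{-x})^h-K)/(3b^h)$ is positive. A successful learner then has expected $\mathrm{Rec}_K$ at least $\mathrm{OPT}_1-2\varepsilon\ge K/b^h+\varepsilon$.

**The Reduction.** Generate the test tree before the training queries. Suppose the streams of all its internal nodes are replaced by null streams, for both testing and training. Then the test answer is uniform on $Z$ given the test query and the training set, so the success probability is at most $K/b^h$.

Replace these streams one tree position at a time. There are fewer than $b^h$ internal positions, so some replacement changes the success probability by at least $\varepsilon/b^h$. The same position does so for infinitely many input sizes.

The prefix at that position is determined before its own stream is read. A distinguisher can therefore use its challenge as that stream and simulate all other streams. If the prefix has length $l-1$, then $N$ training queries read at most $N/(M_1\cdots M_{l-1})$ of its samples in expectation. By Markov's inequality, allowing $M_l^{1/10}$ times as many changes the advantage by $o(1)$.

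**Parameters.** For (a), take $h=K=1$ and $x=\lceil2c\rceil+3$. The distinguisher uses $O(M_1^{c+1/10})$ samples, contradicting Assumption 1.

For (b), take $x=3$ and the least $h$ with $(9/8)^h\ge K+1$. Let $M_l=M^{4^{h-l}}$ and $\theta=4^{-h}$. Then $n^\theta=O(M^{1/3})$, so for $N=O(n^{1+\theta})$,

$$
\frac{N}{M_1\cdots M_{l-1}}=O\Big(M_l\cdot M^{(4^{h-l}-1)/3}\cdot M^{1/3}\Big)=O(M_l^{4/3}).
$$

The distinguisher runs in time polynomial in $M_l$, and $\frac43+\frac1{10}<\frac32$. This again contradicts Assumption 1. The bounds on $\varepsilon,\theta,B$ follow from $h=O(\log 2K)$. ∎

### B.3 Proof of Theorem 3

**Setup.** The following constants depend only on $\varepsilon,\theta,B$:

$$
\alpha=\frac\varepsilon2,\quad \eta=\frac\alpha{32},\quad L=51B,\quad r=\Big\lceil\frac{16}\alpha\Big\rceil,\quad H=\Big\lceil\frac{16r}\theta\Big\rceil,\quad t=\Big\lceil\frac{8H}\theta\Big\rceil,
$$

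$$
\lambda_1=\frac{\alpha}{96rL},\quad \lambda_{h+1}=\lambda_h^{4t+2},\quad \beta=\frac{\lambda_{r+1}}{t+1},\quad w=\Big(\frac{\beta\eta}{H+2}\Big)^{H+2},
$$

$$
K_0=\lceil 8r/w\rceil,\quad K=2K_0,\quad m=\lceil300B^2r/w\rceil .
$$

These definitions give the stated bound on $\log K$. We also use

$$
\Lambda=N^{1/t},\quad R=\frac{N^{1/H}}\beta,\quad \nu=\frac{\alpha\beta}{16R^r(1+\log_2n)},\quad \omega=\frac{\varepsilon\nu}{20},\quad J=\Big\lceil\frac{\ln n}{\omega^2}\Big\rceil .
$$

The training pairs are $(q_i,y_i)$ for $i\in[N]$. PEEL starts from $p(j\mid q)=1/n$ and performs $J$ rounds, each with fresh randomness. It then takes the predictor held at the start of a uniformly random round and ranks records by it, breaking ties by index. A round consists of the four steps below. We write $p_i=p(\cdot\mid q_i)$ and omit $q$ when it is clear.

**Step 1: Sketching.** Draw a uniform power of two $k\le n$ and independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^d$. Call record $j$ *light* for $q$ if $p(j\mid q)<1/(K_0k)$.

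Let $\sigma(q)=(\operatorname{sign}(g_h\cdot q))_{h\le m}\in\{\pm1\}^m$. Let $b^*(q)$ be the $k$-th largest of the numbers $q\cdot D_j$, and let $b_j(q)$ be $q\cdot D_j-b^*(q)$ clipped to $[-5\gamma,5\gamma]$. The *item* of $j$ for $q$ is

$$
u(q,j)=\big(j,\ \sigma(q),\ \lfloor4b_j(q)/\rho\rfloor\big).
$$

Items lie in a fixed set $U$ with $|U|\le42B\,2^mn$. For a given query we identify records with their items, so $p(\cdot\mid q)$ is a distribution on $U$. Write $u_i=u(q_i,y_i)$.

**Lemma 1.** *Fix $p$, $k$ and a nudge $\Delta$. There is a function $f:U\to\mathbb Z$, depending on the Gaussians and taking at most $L$ values, with the following property. For each $(q,y)$ with $\mathrm{rank}_\Delta(q,y)\le k$, with probability at least $1/2$ over the Gaussians,*

$$
p\big(\{j\text{ light}: f(u(q,j))\ge f(u(q,y))\}\mid q\big)\le \frac w{2r}.
$$

**Step 2: Peeling.** We build a rooted tree with ordered children. Each node $v$ carries a nonempty set $S_v$ contained in its parent's set, and the root carries $U$.

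Any query is *routed* through such a tree as follows. It enters the root with the set $E$ of its light items of probability at least $\eta/n$. At a node, it considers the children $v'$ in order. Whenever $p(E\cap S_{v'})\ge\beta p(E)>0$, it routes $E\cap S_{v'}$ recursively into $v'$ and replaces $E$ by $E\setminus S_{v'}$. The set remaining after the last child is a *block* at that node if its mass is at least $w$. Light items that belong to no block are *loose*.

The tree is built while the training queries are routed. At any moment in the processing of a node, let $E_i$ be the current set of query $i$ there, which is empty if the query did not reach the node. The *active* indices are

$$
X=\{i: u_i\in E_i,\ p_i(E_i)\ge w\}.
$$

If $X$ is empty, the node receives no further children. Otherwise let $a_i$ be $p_i$ conditioned on $E_i$, and let $\mathbb E_i$ denote the uniform average over $X$. Put $\mu=\mathbb E_i\,a_i$ and let $V$ be its support. Define $A:L^2(\mu)\to L^2(X)$, its adjoint, and the walk operator $P$ by

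$$
(AF)(i)=a_i(F),\qquad (A^*g)(u)=\frac{\mathbb E_i[g(i)a_i(u)]}{\mu(u)},\qquad P=A^*A .
$$

Both $A$ and $A^*$ preserve nonnegativity, constants and means. By Jensen's inequality they are contractions in $L^1$ and $L^2$. Set

$$
\psi_{i,s}=P^s(a_i/\mu),\qquad c_s=R\Lambda^{t-s}\qquad(i\in X,\ 0\le s\le t).
$$

Each $\psi_{i,s}$ is a probability density with respect to $\mu$. The *candidates* are the sets $\{u\in V:\psi_{i,s}(u)>c_s\}$ with $1\le s\le t$. The *core* of a candidate is obtained by repeatedly deleting from the current set $S$ the first item $u$ that violates

$$
\mathbb E_i\big[a_i(u)\,\mathbb I[a_i(S)\ge\beta]\big]\ \ge\ \mu(u)/\Lambda . \tag{2}
$$

If some candidate has a nonempty core, append a child carrying that core, perform the routing step for this child, and recompute all the quantities above. Stop when $X$ is empty or all cores are empty. Then process the children in the same way.

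Let $X_v$ be the final active set at $v$. It consists exactly of those $i$ whose answer lies in a block at $v$. In particular, the sets $X_v$ are disjoint.

**Lemma 2.** *The construction terminates with depth at most $H$, and*

$$
\sum_v|S_v|\le2|U|\Big(1+\frac\Lambda w\ln\frac{nN}\eta\Big)^H .
$$

*For every query, the loose items have total mass at most $2\eta$.*

**Step 3: Features.** At a node $v$ with $X_v\neq\emptyset$, use the final values of $a_i,\mu,V,P$. For $u,\ell\in V$, let $\kappa_v(u,\ell)$ be $(P^t1_u)(\ell)/\mu(u)$ rounded down to a multiple of $\beta$. Put $\kappa_v(u,\ell)=0$ for $u\in S_v\setminus V$. For a distribution $a$ on $S_v$, define

$$
z_v(a,\ell)=\min\Big\{R,\ \sum_ua(u)\kappa_v(u,\ell)\Big\}.
$$

Draw *landmarks* $\boldsymbol\ell_v=(\ell_1,\dots,\ell_r)$ independently from $\mu$, and set

$$
\varphi_v(a)=R^{-r}\prod_{h=1}^rz_v(a,\ell_h)\in[0,1].
$$

If $X_v$ is empty, set $\varphi_v=0$. The next lemma says that these random features approximate the $r$-th power of every bounded linear statistic.

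**Lemma 3.** *For each node $v$ with $X_v\ne\emptyset$ and each $F:U\to[0,1]$, there is $W:V^r\to[-1/\beta,1/\beta]$ such that*

$$
\mathbb E_{i\in X_v}\Big|\,a_i(F)^r-R^r\,\mathbb E_{\boldsymbol\ell_v}\big[W(\boldsymbol\ell_v)\varphi_v(a_i)\big]\Big|\ \le\ \frac{\alpha}{32L}.
$$

**Step 4: Updating.** Compute $G_{v,u}$ for $u\in S_v$ by Eq. 1, with $\varphi_i=\varphi_v(a_i)$. Also compute

$$
G_0=\frac1N\sum_{i=1}^N\big(\mathbb I[u_i\text{ is loose}]-p_i(\text{loose})\big).
$$

For any query $q$ and record $j$, start with

$$
T(q,j)=\operatorname{sgn}(G_0)\big(\mathbb I[j\text{ is loose}]-p(\text{loose}\mid q)\big).
$$

If $u=u(q,j)$ lies in a block at $v$ with conditional distribution $a$, add to this

$$
\varphi_v(a)\Big(\operatorname{sgn}G_{v,u}-\sum_{u'}a(u')\operatorname{sgn}G_{v,u'}\Big).
$$

Replace $p(j\mid q)$ by $p(j\mid q)(1+\omega T(q,j))$. This is again a positive probability vector, since $T(q,\cdot)$ has mean zero under $p$, $|T|\le3$ and $\omega\le1/6$. By construction,

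$$
\frac1N\sum_iT(q_i,y_i)=\Gamma,\qquad\text{where }\ \Gamma=|G_0|+\sum_{v,u}|G_{v,u}| . \tag{3}
$$

**Progress in One Round.** Call $p$ *deficient* if, for some power of two $k\le n$ and some nudge $\Delta$, at least $\alpha N$ training pairs satisfy

$$
\mathrm{rank}_\Delta(q_i,y_i)\le k\quad\text{and}\quad p_i(y_i)<\frac1{K_0k}. \tag{4}
$$

We claim that $\mathbb E\,\Gamma\ge\nu$ whenever $p$ is deficient. The expectation is over the current round, with the sample and the earlier rounds fixed.

Fix $k$ and $\Delta$ witnessing deficiency. Step 1 draws this $k$ with probability at least $1/(1+\log_2n)$, and we condition on that event. Take $f$ from Lemma 1. For $i\in X_v$ let

$$
\Psi_i(u)=a_i\big(\{u':f(u')<f(u)\}\big)^r,
$$

and consider

$$
Y=G_0+\frac1N\sum_v\sum_{i\in X_v}\big(\Psi_i(u_i)-a_i(\Psi_i)\big).
$$

The quantity $a_i(\Psi_i)$ is the probability that the first of $r+1$ independent draws from $a_i$ has the strictly largest value of $f$. It is at most $1/(r+1)$. Together with Lemma 2, this bounds the subtracted terms of $Y$, including those in $G_0$, by $2\eta+1/(r+1)\le\alpha/8$.

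The remaining terms are nonnegative. Consider a pair that satisfies Eq. 4 and for which the event of Lemma 1 holds. Its answer is light, so it is either loose or in a block. If it is loose, it contributes $1/N$. If it is in a block, that block consists of light items and has mass at least $w$, so $\Psi_i(u_i)\ge(1-\frac1{2r})^r\ge\frac12$. Averaging over the Gaussians gives

$$
\mathbb E\,Y\ge\alpha/4-\alpha/8=\alpha/8 .
$$

Now fix the Gaussians, and hence the tree and $f$. For each node $v$ with $X_v\neq\emptyset$ and each value $c$ of $f$, apply Lemma 3 to $F=\mathbb I[f<c]$ to obtain $W_{v,c}$. In $Y$, replace each $\Psi_i(u)$ by the approximation for $c=f(u)$.

The term of index $i$ changes by at most twice the sum of its errors over the at most $L$ values of $c$. Since the $X_v$ are disjoint, $Y$ changes by at most $\alpha/16$. Therefore

$$
Y\le\frac\alpha{16}+G_0+R^r\sum_{v,u}\mathbb E_{\boldsymbol\ell_v}\big[W_{v,f(u)}(\boldsymbol\ell_v)\,G_{v,u}\big]\le\frac\alpha{16}+\frac{R^r}\beta\,\mathbb E_{\boldsymbol\ell}\,\Gamma .
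$$

So $\mathbb E\,\Gamma\ge\alpha\beta/(16R^r)$ given the choice of $k$. Since $\Gamma\ge0$ always, the claim follows.

**Training Recall.** The average log-likelihood $\frac1N\sum_i\ln p_i(y_i)$ starts at $-\ln n$ and never exceeds zero. By Eq. 3 and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, each round raises it by at least $\omega\Gamma-9\omega^2$. The average of $\Gamma$ over the $J$ rounds is therefore at most

$$
\frac{\ln n}{\omega J}+9\omega\le10\omega .
$$

By the claim, the selected predictor is deficient with probability at most $10\omega/\nu=\varepsilon/2$.

A record of probability at least $1/(K_0k)$ is among the first $K_0k$ records. So a predictor that is not deficient has training recall

$$
\widehat{\mathrm{Rec}}_{K_0k}\ \ge\ \frac1N\big|\{i:\mathrm{rank}_\Delta(q_i,y_i)\le k\}\big|-\alpha \tag{5}
$$

for every nudge $\Delta$ and every power of two $k\le n$.

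**Generalization.** Condition on the Gaussians of all rounds, which are independent of the sample. The effect of a round on *every* query is then determined by:

- the cutoff $k$, the ordered tree and its sets $S_v$;
- the signs of $G_0$ and of all the $G_{v,u}$;
- the $r$ numbers $\kappa_v(u,\ell_h)$ for each $v$ and $u\in S_v$, taken to be zero if $X_v$ is empty.

Each of these last numbers is a multiple of $\beta$ in $[0,nN/\eta]$, because $\mu(u)\ge\eta/(nN)$ on $V$. Allowing constants to depend on $\varepsilon,\theta,B$, a round is thus described by $O(\log N)\sum_v|S_v|$ bits. There are $J=O(N^{2r/H}\log^3N)$ rounds. By Lemma 2, the output is described by

$$
b=O\big(nN^{2r/H+H/t}\log^{H+4}N\big)=O\big(nN^{\theta/2}\big)
$$

bits, since $2r/H+H/t\le\theta/4$. The implied constants do not depend on $C$. As $(1+\theta)(1-\theta/2)\ge1$, we have $b/N=O(C^{-1/2})$.

For each power of two $k\le n$, fix in advance a nudge within $\varepsilon/6$ of $\mathrm{OPT}_k$. Apply Hoeffding's inequality to these nudges, and to all of the at most $2^{b+1}$ describable retrievers at all $n$ cutoffs. Every training frequency involved is within $\varepsilon/6$ of its expectation, except with probability

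$$
2n(2^{b+1}+1)e^{-N\varepsilon^2/18}.
$$

This is at most $\varepsilon/2$ when $C$ is large enough. Combined with Eq. 5, with probability at least $1-\varepsilon$,

$$
\mathrm{Rec}_{K_0k}\ge\mathrm{OPT}_k-\alpha-3\cdot\varepsilon/6=\mathrm{OPT}_k-\varepsilon
$$

for every power of two $k\le n$.

For general $k$, round up to a power of two $k'<2k$. If $k'\le n$, monotonicity gives $\mathrm{Rec}_{Kk}\ge\mathrm{OPT}_k-\varepsilon$. Otherwise $Kk>n$ and the recall is one.

**Time Complexity.** The total number of nodes over all rounds is at most $b\le N$. Each search for a child uses $O(Nt)$ products of a vector with an $N\times|U|$ matrix or its transpose, and computes at most $Nt$ cores. A new query is answered by replaying the stored rounds. Both tasks take a fixed polynomial in $N,|U|,d$ arithmetic operations, and $N=O(n^2)$.

Polynomial precision suffices. The analysis of a round allows any incoming predictor, so $p$ may be rounded deterministically after each round with relative error $\omega^2$, which only changes constants. The slack in Lemma 1 absorbs the rounding of the Gaussians. ∎

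### B.4 Proofs of Technical Lemmas

#### B.4.1 Proof of Lemma 1

Let $\hat e_j(\sigma)$ be $\sqrt{\pi/2}\cdot\frac1m\sum_h\sigma_h\,(g_h\cdot\Delta_j)$ clipped to $[-\gamma,\gamma]$, and define

$$
f(j,\sigma,c)=c+\lfloor4\hat e_j(\sigma)/\rho\rfloor .
$$

Its values are integers in $(-24B-2,\,24B]$, so there are at most $L$ of them.

**Clipping.** Fix $(q,y)$ of rank at most $k$. Call $j$ *exceptional* if $s_j(q)>s_y(q)-\rho$ or $q\cdot D_j>b^*(q)$. There are at most $2k$ exceptional records, including $y$. The light ones have total mass at most $2/K_0\le w/(4r)$.

Put $\bar s_j=b_j(q)+q\cdot\Delta_j$. We show that $\bar s_j\le\bar s_y-\rho$ for every non-exceptional $j$.

First, $q\cdot D_y\ge b^*(q)-2\gamma$, since otherwise $k$ other records outscore $y$. So $b_y$ is not clipped from below, and $\bar s_y\ge-3\gamma$. Also $b_j\le0$, so $b_j$ is not clipped from above. There are three cases.

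- If $b_y$ is clipped from above, then $\bar s_y\ge4\gamma$ and $\bar s_j\le\gamma$.
- If $b_j$ is clipped from below, then $\bar s_j\le-4\gamma\le\bar s_y-\gamma$.
- Otherwise $\bar s_y-\bar s_j=s_y(q)-s_j(q)\ge\rho$.

**Estimation.** Since $\|q\|=1$, the estimator $\hat e_j(\sigma(q))$ before clipping has mean $q\cdot\Delta_j$ and variance at most $\pi\gamma^2/(2m)$. Clipping cannot increase its error. Call $j$ *accurate* if the error is at most $\rho/4$. By Chebyshev's inequality, each $j$ is inaccurate with probability at most $8\pi B^2/m<w/(10r)$.

By Markov's inequality, the inaccurate records have mass above $w/(4r)$ with probability at most $4/10$. So, with probability at least $1/2$, their mass is at most $w/(4r)$ and $y$ is accurate.

An accurate record satisfies

$$
4\bar s_j/\rho-3<f(u(q,j))\le4\bar s_j/\rho+1 .
$$

Thus, on this event, $f(u(q,j))<f(u(q,y))$ for every accurate non-exceptional $j$. The remaining light records have mass at most $w/(2r)$. ∎

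#### B.4.2 Proof of Lemma 2

**Depth.** A candidate is a set on which a density exceeds $c_s\ge R$, so its core $S$ has $\mu(S)<1/R$. An index that is active in the new child was active in the parent and had $a_i(S)\ge\beta$. By Markov's inequality, the number of such indices is at most

$$
|X|\mu(S)/\beta<|X|N^{-1/H}.
$$

Active sets only shrink while a node is processed. So a node at depth $H$ has no active index and no children.

**Size.** While a node is processed, track

$$
\Phi(u)=\sum_{i\in X}p_i(u)\,\mathbb I[u\in E_i].
$$

This quantity is at most $N$, never increases, and is at least $\eta/n$ whenever $u\in V$. For active $i$ and $u\in E_i$ we have $w\,a_i(u)\le p_i(u)\le a_i(u)$.

When a core $S$ containing $u$ is peeled, $u$ leaves $E_i$ for every active $i$ with $a_i(S)\ge\beta$. By Eq. 2, $\Phi(u)$ drops by at least

$$
w\sum_{i\in X:\,a_i(S)\ge\beta}a_i(u)\ \ge\ \frac w\Lambda\sum_{i\in X}a_i(u)\ \ge\ \frac w\Lambda\Phi(u).
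$$

Hence $u$ belongs to at most $1+\frac\Lambda w\ln\frac{nN}\eta$ children of any node. This proves termination. Summing over the depths $0,\dots,H$ gives the size bound.

**Loose Mass.** Items of probability below $\eta/n$ have total mass at most $\eta$. For the others, let $\tau=\beta\eta/(H+2)$.

A set of mass $x$ entering a node is split into the sets sent to the children and a final remainder. We claim that those of mass below $\tau x$ have total mass at most $\tau x/\beta$. Suppose one of them is sent to a child. Just before the first such set is sent, the current set has mass below $\tau x/\beta$, and it contains that set and all later ones. If none is sent to a child, only the remainder can be small. This proves the claim.

Now take an item that ends in a remainder of mass below $w=\tau^{H+2}$. Either the set entering the root has mass below $\tau$, or one of the at most $H+1$ subsequent splits shrinks the item's set by a factor below $\tau$. Sets entering nodes of the same depth are disjoint. So these items have total mass at most $\tau+(H+1)\tau/\beta\le\eta$. ∎

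#### B.4.3 Proof of Lemma 3

We use the final state of the node, in which every candidate has an empty core. Norms and inner products of functions on $V$ are taken with respect to $\mu$.

**An Empty Core Gives Expansion.** Let $S$ be a candidate, with its items listed in order of deletion as $u^1,u^2,\dots$. Let $S^l=\{u^l,u^{l+1},\dots\}$ and

$$
\xi(i)=\sum_la_i(u^l)\,\mathbb I[a_i(S^l)\ge\beta].
$$

The terms whose indicator vanishes form a suffix of mass below $\beta$. Each deletion violated Eq. 2. Hence

$$
a_i(S)\le\beta+\xi(i),\qquad \mathbb E_i\,\xi(i)\le\mu(S)/\Lambda . \tag{6}
$$

**The Walk Spreads.** Fix $i_0\in X_v$. Write $\psi_s=\psi_{i_0,s}$ and $\delta_s=\mathbb E_\mu(\psi_s-c_s)_+$. Since $\psi_0\le|X_v|\le c_0$, we have $\delta_0=0$.

For $s\ge1$ let $S=\{\psi_s>c_s\}$ and $g=A\psi_{s-1}$. Then $\mathbb E_i\,g=1$, and Jensen's inequality gives $\mathbb E_i(g-c_{s-1})_+\le\delta_{s-1}$. By adjointness and Eq. 6,

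$$
\begin{aligned}
\delta_s&=\mathbb E_i[g(i)\,a_i(S)]-c_s\mu(S)\\
&\le\delta_{s-1}+\mathbb E_i\big[\min\{g(i),c_{s-1}\}\,(\beta+\xi(i))\big]-c_s\mu(S)\\
&\le\delta_{s-1}+\beta+(c_{s-1}/\Lambda-c_s)\,\mu(S)\\
&=\delta_{s-1}+\beta .
\end{aligned}
$$

Thus $\delta_t\le t\beta$, and $c_t=R$. Before rounding, the sum in the definition of $z_v(a_i,\ell)$ equals $\psi_{i,t}(\ell)$. Rounding lowers it by at most $\beta$. So for every $i\in X_v$,

$$
0\le z_v(a_i,\cdot)\le\psi_{i,t},\qquad \|\psi_{i,t}-z_v(a_i,\cdot)\|_1\le(t+1)\beta=\lambda_{r+1}. \tag{7}
$$

**Approximating One Factor.** Fix $h\in[r]$. Let $\lambda=\lambda_h$ and $M_h=\lambda^{-4t-1}=\lambda_h/\lambda_{h+1}$.

The operator $P$ is self-adjoint with spectrum in $[0,1]$. Let $\Pi$ project onto its eigenvalues that are at least $\lambda^2$. Let $F'=P^{-t}\Pi F$, with the inverse taken on the range of $\Pi$. Then $\|F'\|_2\le\lambda^{-2t}$, and

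$$
\|AF-AP^tF'\|_2^2=\langle(I-\Pi)F,\ P(I-\Pi)F\rangle\le\lambda^2 .
$$

Let $F_h$ be $F'$ clipped to $[-M_h,M_h]$. Then $\|F'-F_h\|_1\le\|F'\|_2^2/M_h\le\lambda$. Since $AP^t$ is a contraction in $L^1$,

$$
\|AF-AP^tF_h\|_1\le2\lambda .
$$

By self-adjointness, $(AP^tF_h)(i)=\langle\psi_{i,t},F_h\rangle$. Define $Q_h(i)=\langle z_v(a_i,\cdot),F_h\rangle$. By Eq. 7, this differs from $(AP^tF_h)(i)$ by at most $M_h\lambda_{r+1}\le\lambda_h$, and $\|z_v(a_i,\cdot)\|_1\le1$. Therefore

$$
|Q_h(i)|\le M_h,\qquad \mathbb E_i\,|a_i(F)-Q_h(i)|\le3\lambda_h .
$$

**Multiplying the Factors.** Each factor is approximated accurately enough to offset the size of the earlier ones. Indeed,

$$
a_i(F)^r-\prod_{h=1}^rQ_h(i)=\sum_{h=1}^rQ_1(i)\cdots Q_{h-1}(i)\,\big(a_i(F)-Q_h(i)\big)\,a_i(F)^{r-h}.
$$

We have $0\le a_i(F)\le1$ and $M_1\cdots M_{h-1}=\lambda_1/\lambda_h$. So the mean absolute value of the right side is at most $3r\lambda_1=\alpha/(32L)$.

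Finally, set $W(\ell_1,\dots,\ell_r)=\prod_hF_h(\ell_h)$. Then $|W|\le\lambda_1/\lambda_{r+1}\le1/\beta$, and independence of the landmarks gives

$$
\prod_{h=1}^rQ_h(i)=R^r\,\mathbb E_{\boldsymbol\ell_v}\big[W(\boldsymbol\ell_v)\,\varphi_v(a_i)\big].
$$

This proves the lemma. ∎
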